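# A Long-Step Algorithm in a Wide Neighborhood for $P_*(\kappa)$-LCPs of Small Elimination Depth or Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract** Known interior-point bounds for $P_*(\kappa)$ linear complementarity problems grow like a power of the handicap, at best $\sqrt{1+\kappa}$. We go below this dependence for matrices with a suitable sparsity structure. Given an upper bound $\kappa$, the structure, and a starting point in a fixed wide neighborhood of the central path, our algorithm keeps its iterates in that neighborhood and halves the gap at every iteration. If the matrix reduces to blocks after $d$ nested deletions of an index, an iteration solves $O((d+1)\log(n(2+\kappa)))^d$ subproblems per block, each with only the handicap of that block. For fixed bandwidth or treewidth, an iteration takes $n^{O(\log\log(n(2+\kappa)))}$ operations. If the treewidth is fixed and the principal minors remain nonnegative under relative perturbations of size $\rho$ in the entries, a second version is polynomial in $n$, $1/\rho$ and the logarithms of $1+\kappa$, the data and the inverse accuracy. Nothing is gained for matrices without such structure.

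**Keywords** complementarity problem; $P_*(\kappa)$-matrix; wide neighborhood; handicap; treewidth.

**MR Subject Classification** 90C33

## 1. Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, $n\ge2$, the linear complementarity problem (LCP) asks for $(x,s)$ with

$$s=Mx+q,\qquad (x,s)\ge0,\qquad x^Ts=0. \tag{1}$$

We assume that $M$ is a $P_*(\kappa)$-matrix, that is,

$$u^TMu\ge-4\kappa\sum_i\big(u_i(Mu)_i\big)_+\quad\text{for all }u\in R^n. \tag{2}$$

The least such $\kappa\ge 0$ is the *handicap* of $M$. Property (2) passes to principal submatrices, and to $DMD$ for positive diagonal $D$. Write $\Omega^+=\{(x,s)>0:s=Mx+q\}$. For $\beta\in(0,1)$, the wide neighborhood is

$$N_\infty^-(\beta)=\{(x,s)\in\Omega^+: x_is_i\ge(1-\beta)x^Ts/n\ \text{ for all }i\}.$$

Starting from $(x^0,s^0)\in N_\infty^-(\beta)$, we seek a point of this set with $x^Ts\le\varepsilon$. Put $K=\lceil\log_2((x^0)^Ts^0/\varepsilon)\rceil$, which we assume is positive.

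High-order methods in this neighborhood go back to Hung and Ye [2] and, for Dikin-type directions, to Jansen et al. [3]. Gong and Zhang [1] gave an order-$r$ Dikin-type method for (1), with a bound of $O(n^{3/2+1/(2r)}(1+\kappa)^2K)$ iterations for fixed $\beta$. The classical bound $O((1+\kappa)\sqrt n\,K)$ of Kojima et al. [4] was attained in the wide neighborhood by Liu and Potra [5]. Ma, Végh and Vladu [6] recently reached $O(\min\{\sqrt n(1+\kappa),n^{9/8}\sqrt{1+\kappa}\})$ iterations per constant reduction of the gap.

The handicap can be exponential in $n$ [7], although its logarithm is polynomial in the input length [8]. E.-Nagy and Végh [8] replace it by its best value over row scalings, but that value can also be exponential, even at treewidth two (Section 4).

We keep the starting assumption and the two invariants of [1]: strict feasibility and membership in $N_\infty^-(\beta)$. We replace the Taylor arc by a single long step, whose cost involves $\kappa$ through

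$$\Lambda=\log\frac{40n(1+4\kappa)}{\beta(1-\beta)}.$$

For fixed $\beta$, the results are as follows.

- An elimination scheme of depth $d$ reduces the power dependence on $\kappa$ to the handicap of its final blocks, at the price of a factor $O((d+1)\Lambda)^d$ (Theorem 1 and Corollary 1).
- For every $P_*(\kappa)$-matrix of fixed bandwidth or treewidth, and every fixed $\alpha>0$, $n^{O(\log\log 4n)}(1+\kappa)^\alpha K$ operations suffice (Corollary 2).
- For fixed treewidth and a relative stability margin $\rho$, the cost is polynomial in $n$, $1/\rho$, $\Lambda$ and the logarithms of the data and of $1/\varepsilon$ (Theorem 2).

We do not lower the exponent $1/2$ for general matrices. With the trivial scheme, Corollary 1 only recovers the $\kappa$-dependence of [6].

The closest handicap-free result we know is the polynomial algorithm of Gärtner and Sprecher [9] for tridiagonal and Hessenberg $P$-matrices. Nested bisection is an established idea. It has been used for contraction maps [10], and for stochastic games with a small feedback set [11] or small treewidth [12]. Our elimination depth is a block version of Eggan's cycle rank [13]. Our addition is a bisection whose length depends on neither the entries of $M$ nor $\varepsilon$.

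Dynamic programming on a uniform grid over a tree decomposition is also known, with cost polynomial in the inverse accuracy [14]. Theorem 2 rests instead on an adaptive refinement argument. Treating a long step as one nonlinear equation, in a range fixed by an $\ell_1$ estimate, is also the approach of Jiang, Kyng and Zöcklein [15] for linear programming.

Throughout, $X=\operatorname{diag}(x)$, $e$ is the vector of ones, and $t_+=\max\{t,0\}$. The norm $\|\cdot\|$ is Euclidean or spectral, and $M_S$ is the principal submatrix on $S$. The *graph* of $M$ joins $i\ne j$ when $M_{ij}\ne0$ or $M_{ji}\ne0$. Operations are real arithmetic operations, comparisons and square roots.

## 2. The long-step algorithm

Let $\gamma=1+\beta$, and let $R=\gamma^{l_0}$ be the least integer power of $\gamma$ with $R\ge40n(1+4\kappa)/(1-\beta)$. Let $G$ be the least power of two with $G\ge R^3$, and put $\eta_0=\beta/G^2$.

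Let $\varphi$ be the piecewise linear function that interpolates $1/t$ at $t=\gamma^l$, $|l|\le l_0$, with its first and last pieces extended to the whole line. It is convex and has $J=2l_0-1=O(\Lambda/\beta)$ kinks. Moreover,

$$-R^2\le\varphi'\le-R^{-2},\qquad 1\le t\varphi(t)\le\frac{(1+\gamma)^2}{4\gamma}\le1+\frac\beta4\quad(1/R\le t\le R). \tag{3}$$

We apply $\varphi$ to vectors componentwise. The algorithm is the following.

**Step 1.** Set $(x,s)=(x^0,s^0)$.

**Step 2.** If $x^Ts\le\varepsilon$, stop.

**Step 3.** Put $\tau=x^Ts/(3n)$, $A=XMX/\tau$ and $b=Xq/\tau$. Use one of the two correctors below to find $\xi$ with

$$\|A\xi+b-\varphi(\xi)\|_\infty\le\eta_0. \tag{4}$$

**Step 4.** Replace $x$ by $X\xi$ and $s$ by $MX\xi+q$. Return to Step 2.

For $S\subseteq\{1,\dots,n\}$ and $c\in R^S$, the *subproblem* $(S,c)$ is the equation $F(\xi)=0$, where

$$\sigma(\xi)=A_S\xi+c,\qquad F(\xi)=\sigma(\xi)-\varphi(\xi).$$

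We also write $z(\xi)=(\xi,\sigma(\xi))$ and $|u|_S=(\|u\|^2+\|A_Su\|^2)^{1/2}$.

**Corrector I.** An *elimination scheme of depth at most $d$* for $S$ is an ordered partition $S_1,\dots,S_h$ that makes $M_S$ block lower triangular, in which each part is of one of two kinds:

- a *leaf*;
- if $d\ge1$, a set with a distinguished index $i$ and a scheme of depth at most $d-1$ for its remaining, nonempty, set of indices.

Any set may be declared a leaf. Three procedures take arguments $(S,c,a,\eta)$ and return $\xi$ with $\|F(\xi)\|_\infty\le\eta$. Here $a$ is a known bound on $\min_\xi\|z(\xi)\|$.

*Split.* For $k=1,\dots,h$, put $c_k=c_{S_k}+\sum_{l<k}A_{S_kS_l}\xi_{S_l}$. Obtain $\xi_{S_k}$ by calling Leaf or Bisect, according to the kind of $S_k$, with arguments $(S_k,c_k,G^3a,\eta)$.

*Leaf.* Solve the subproblem exactly, as in Lemma 3.

*Bisect.* Let $i$ be the distinguished index, $S'=S\setminus\{i\}$ and $\theta=\eta/G^4$.

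1. By least squares, find $\xi^\circ$ with $\|z(\xi^\circ)\|\le2a$, and find $p$ minimizing $|p|_S$ subject to $p_i=1$. Choose $\nu\ge1$ with $|p|_S/2\le\nu\le|p|_S$.
2. For a trial value $t$, put $\xi_i(t)=\xi_i^\circ+t/\nu$ and $c(t)=c_{S'}+A_{S'i}\xi_i(t)$. Obtain the other components of $\xi(t)$ from Split$(S',c(t),G^3a,\eta/G^6)$.
3. Start with $t_\pm=\pm4G^2a$. Bisect, maintaining $F_i(\xi(t_-))<0\le F_i(\xi(t_+))$, until $t_+-t_-\le\theta$.
4. Return $(1-\lambda)\xi(t_-)+\lambda\xi(t_+)$, where $(1-\lambda)F_i(\xi(t_-))+\lambda F_i(\xi(t_+))=0$.

The output of Leaf or Bisect may be rounded, provided $F$ changes by at most $\eta/2$ in the maximum norm. Only Corollary 1 uses this freedom. Corrector I is the call Split$(\{1,\dots,n\},b,G,\eta_0)$.

**Corrector II.** Take a rooted tree decomposition of the graph of $M$, of width $w$, with $m\le4n$ bags and at most two children per bag. Every tree decomposition can be put in this form [16].

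Assign each pair $(i,j)$ with $A_{ij}\ne0$ to one bag containing both indices. Let $U(i)$ be the highest bag containing $i$. For each bag $U$ and each $i\in U$, introduce a partial row sum $v_{iU}$. The equation $A\xi+b=\varphi(\xi)$ becomes

$$v_{iU}=\sum_{j:\,(i,j)\text{ assigned to }U}A_{ij}\xi_j+\sum_{U'\text{ child of }U,\ i\in U'}v_{iU'},\qquad v_{iU(i)}+b_i=\varphi(\xi_i). \tag{5}$$

Put $B=4(\|A\|_F+R^2)$, $W=nBR$ and $\delta=\eta_0/(nB^{2n+1})$. For each unknown of (5), keep a partition of $[-W,W]$ into closed intervals, initially a single interval.

A *selection* picks one interval for each unknown. It is *consistent* if every equation of (5), considered separately, has a solution in the selected box. Repeat the following round.

1. Find a consistent selection, and let $\xi_j$ be the midpoint of the interval selected for the unknown $\xi_j$.
2. If (4) holds, return $\xi$. Otherwise halve every selected interval longer than $\delta$.

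## 3. Global convergence

In Lemmas 1–5, the current point lies in $N_\infty^-(\beta)$. Note that $A$ and its principal submatrices are $P_*(\kappa)$-matrices.

**Lemma 1** *Let $E$ be diagonal with entries in $[R^{-2},R^2]$. Then $H=(A_S+E)^{-1}$ exists, has a nonnegative diagonal, and satisfies $|Hf|_S\le G\|f\|$. Every subproblem has a unique root $\xi^*$, and*

$$G^{-1}|\xi-\xi'|_S\le\|F(\xi)-F(\xi')\|\le G|\xi-\xi'|_S. \tag{6}$$

*If $a\ge\max\{1,\min_\xi\|z(\xi)\|\}$, then*

$$\|z(\xi^*)\|\le2G^2a,\qquad \|z(\xi)\|\le3G^2a\ \text{ whenever }\|F(\xi)\|_\infty\le1. \tag{7}$$

**Proof** Let $v=A_Su$ and $f=v+Eu$. Then $u_iv_i\le f_i^2/(4E_i)$, so (2) gives the usual estimate

$$\sum_i\Big(E_iu_i^2+\frac{v_i^2}{E_i}\Big)=\sum_i\frac{f_i^2}{E_i}-2u^Tv\le(1+2\kappa)\sum_i\frac{f_i^2}{E_i}.$$

Hence $|u|_S\le R^2\sqrt{1+2\kappa}\,\|f\|\le G\|f\|$, and $H$ exists. Also $\|f\|\le\sqrt{1+R^4}\,|u|_S\le G|u|_S$.

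Suppose $f$ is the $i$th unit vector and $u_i<0$. Then all products $u_jv_j$ are nonpositive and the $i$th is negative, contrary to (2). Thus $H_{ii}\ge0$.

By (3), $F(\xi)-F(\xi')=(A_S+E)(\xi-\xi')$ for some such $E$, which proves (6). The continuous map $F$ is therefore injective with closed image. Its image is open by invariance of domain, so $F$ is onto.

Finally, $|\varphi(t)|\le1+R^2|t-1|$. If $\|z(\xi')\|\le a$, then

$$\|F(\xi')\|\le(1+R^2)(1+\sqrt n)a\le Ga.$$

By (6), $\|z(\xi^*)\|\le a+G^2a$. If $\|F(\xi)\|_\infty\le1$, then $\|z(\xi)-z(\xi^*)\|\le G\sqrt n$. This proves (7). □

**Lemma 2** *The root of the full problem lies in $[2/R,R/2]^n$. If $\xi$ satisfies (4), Step 4 produces a point of $N_\infty^-(\beta)$ with at most half the previous gap.*

**Proof** Put $\sigma^0=Ae+b=Xs/\tau$. Then $\sigma_i^0\ge3(1-\beta)$ and $e^T\sigma^0=3n$. Put $\sigma^*=\varphi(\xi^*)$ and $\pi_i=(\xi_i^*-1)(\sigma_i^*-\sigma_i^0)$.

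If both factors of $\pi_i$ are positive, then $\sigma_i^*>1/R$. Hence $1<\xi_i^*<R$ and $\pi_i\le\xi_i^*\sigma_i^*\le2$.

If both are negative, then $\sigma_i^*<3n<R$. Hence $1/R<\xi_i^*<1$ and $\pi_i\le\sigma_i^0$.

The positive $\pi_i$ therefore sum to at most $5n$. By (2), every $\pi_i\ge-5n(1+4\kappa)$.

If $\xi_i^*\ge R/2$, then $\sigma_i^*\le4/R\le1-\beta$, so $\pi_i\le-R(1-\beta)/2$. If $\xi_i^*\le2/R$, then $\sigma_i^*\ge R/2$, so $\pi_i\le-\frac12(R/2-3n)\le-R/5$. Both contradict the lower bound on $\pi_i$.

Now assume (4). By (6), $\|\xi-\xi^*\|\le G\sqrt n\,\eta_0\le1/R$, so $\xi\in[1/R,R]^n$. By (3) and $R\eta_0\le\beta/4$, the new products satisfy

$$\frac{x_i^+s_i^+}{\tau}=\xi_i\varphi(\xi_i)+\xi_iF_i(\xi)\in\Big[1-\frac\beta2,\,1+\frac\beta2\Big].$$

Thus $x^+,s^+>0$, and the smallest product is at least $1-\beta$ times their mean. The new gap is at most $3n\tau/2=x^Ts/2$. □

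**Lemma 3** *A subproblem $(S,c)$ is equivalent to an LCP with $|S|J$ variables. If $M_S$ is a $P_*(\kappa_0)$-matrix, so is the matrix of this LCP. If $|S|=1$, the subproblem can be solved in $O(J)$ operations.*

**Proof** Write $\varphi(t)=g-g_0t+\sum_{l=1}^Jg_l(t_l-t)_+$, with $g_0,\dots,g_J>0$. For $y^1,\dots,y^J\in R^S$, define

$$\xi=(A_S+g_0I)^{-1}\Big(ge-c+\sum_ly^l\Big),\qquad r^l=y^l/g_l+\xi-t_le.$$

The vectors $y^l,r^l$ are nonnegative and complementary exactly when $y^l=g_l(t_le-\xi)_+$. This gives the equivalence.

With the constant terms removed from these formulas,

$$\sum_ly_i^lr_i^l=\sum_l\frac{(y_i^l)^2}{g_l}+g_0\xi_i^2+\xi_i(A_S\xi)_i\ge\xi_i(A_S\xi)_i.$$

Consequently,

$$y^Tr\ge\xi^TA_S\xi\ge-4\kappa_0\sum_i\big(\xi_i(A_S\xi)_i\big)_+\ge-4\kappa_0\sum_{i,l}(y_i^lr_i^l)_+.$$

For $|S|=1$, examine the $J+1$ pieces of $\varphi$. □

Call the arguments $(S,c,a,\eta)$ *valid* if $a\ge\max\{1,\min_\xi\|z(\xi)\|\}$ and $0<\eta\le1$.

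**Lemma 4** *Given valid arguments, Split, Leaf and Bisect make only valid calls and return $\xi$ with $\|F(\xi)\|_\infty\le\eta$.*

**Proof** We use induction along the scheme. Leaf is immediate.

For Split, suppose the first $k-1$ parts have been computed. Extend them by the exact roots of the later parts, taken in order. Block triangularity gives a vector with residual at most $\eta$. By (7), its $z$-vector has norm at most $3G^2a\le G^3a$. Restricting to $S_k$ shows that the $k$th call is valid. Later parts do not affect earlier residuals, so the output is correct.

For Bisect, the choice of $p$ gives

$$\nu|u_i|\le|u|_S\quad(u\in R^S),\qquad |p/\nu|_S\le2. \tag{8}$$

Put $t^*=\nu(\xi_i^*-\xi_i^\circ)$. By (7) and (8), $|t^*|\le3G^2a$. For $|t|\le4G^2a$,

$$\|z(\xi^\circ+tp/\nu)\|\le2a+8G^2a\le G^3a.$$

Restricting this point to $S'$ shows that each call to Split is valid.

Let $f$ be $F(\xi(t))$ with its $i$th component replaced by zero. Then $\|f\|\le\sqrt n\,\eta/G^6\le\theta/G$. For some $H$ as in Lemma 1, $\xi(t)-\xi^*=HF(\xi(t))$, so

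$$t-t^*=\nu H_{ii}F_i(\xi(t))+\nu(Hf)_i.$$

By (8), the last term has absolute value at most $\theta$. Since $H_{ii}\ge0$,

$$F_i(\xi(t))\ge0\ \Rightarrow\ t\ge t^*-\theta,\qquad F_i(\xi(t))<0\ \Rightarrow\ t\le t^*+\theta.$$

The initial endpoints therefore have the required signs. The final endpoints satisfy $|t_\pm-t^*|\le2\theta$.

Let $t$ be a final endpoint, and put $\tilde\xi=\xi^*+(t-t^*)p/\nu$. Then $\tilde\xi_i=\xi_i(t)$, $|\tilde\xi-\xi^*|_S\le4\theta$ and $\|F(\tilde\xi)\|\le4G\theta$. Apply (6) in the subproblem $(S',c(t))$ to the restrictions of $\tilde\xi$ and $\xi(t)$. It gives $|\xi(t)-\tilde\xi|_{S'}\le5G^2\theta$. Hence, for $j\in S'$,

$$|\xi_j(t)-\xi_j^*|\le6G^2\theta,\qquad |\sigma_j(\xi(t))-\sigma_j(\xi^*)|\le6G^2\theta.$$

These bounds pass to the returned convex combination $\xi$. Thus

$$|F_j(\xi)|\le6(1+R^2)G^2\theta\le G^3\theta\le\eta/2\qquad(j\in S').$$

For the index $i$, the function $\sigma_i$ is affine, so the choice of $\lambda$ gives

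$$|F_i(\xi)|=\big|(1-\lambda)\varphi(\xi_i(t_-))+\lambda\varphi(\xi_i(t_+))-\varphi(\xi_i)\big|\le R^2\theta\le\eta/2.$$

Rounding adds at most $\eta/2$. □

For $0<\rho\le1$, call $M$ *$\rho$-stable* if every $M'$ with $|M'_{ij}-M_{ij}|\le\rho|M_{ij}|$ for all $i,j$ has nonnegative principal minors.

**Lemma 5** *If $M$ is $\rho$-stable, Corrector II returns a solution of (4) within $O(n^4\rho^{-1}\log(B/\beta))$ rounds.*

**Proof** By Lemma 2, all components of the exact solution of (5) lie in $[-W,W]$. Intervals containing them form a consistent selection, so one always exists.

Call an interval of length $\ell$ *close* if $\ell>\delta$ and its midpoint is within $5m\ell/\rho$ of the exact value of its unknown. We claim that a round which selects no close interval is the last round.

For each unknown, let $u$ be the selected midpoint minus the exact value. Any point of the selected interval differs from the exact value by

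$$(1+\vartheta)u+\zeta,\qquad |\vartheta|\le\frac{\rho}{10m},\quad|\zeta|\le\delta. \tag{9}$$

Indeed, take $\vartheta=0$ for intervals of length at most $\delta$, and $\zeta=0$ for the others.

For each equation of (5), choose a solution in the selected box, subtract the exact equation, and substitute (9). The values of $\vartheta$ and $\zeta$ may differ between equations. Replace the difference of the two values of $\varphi$ by its secant expression. Then, for each row $i$, eliminate the deviations of the $v_{iU}$ from the bottom of the tree upward. For the vector $u=\xi-\xi^*$, this yields

$$(A'+E')u=f.$$

Here $E'$ is diagonal with entries in $[R^{-2}/2,2R^2]$. Each $A'_{ij}$ is $A_{ij}$ times a product of at most $2m+1$ factors $(1+\vartheta)^{\pm1}$. Since $|\log(1+\vartheta)|\le\rho/(9m)$, every such product lies in

$$[\exp(-\rho/3),\exp(\rho/3)]\subset[1-\rho,1+\rho].$$

The terms containing $\zeta$ are multiplied by such products too. Therefore

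$$|f_i|\le2\Big(\sum_j|A_{ij}|+3m+1+R^2\Big)\delta,\qquad \|f\|\le\sqrt n\,B\delta.$$

By stability, $A'$ has nonnegative principal minors. Expanding the determinant in the entries of $E'$ gives $\det(A'+E')\ge\prod_iE_i'\ge B^{-n}$. Also $\|A'+E'\|\le B$, so $\|(A'+E')^{-1}\|\le B^{2n-1}$. It follows that

$$\|F(\xi)\|\le B\|u\|\le\sqrt n\,B^{2n+1}\delta\le\eta_0,$$

which proves the claim.

Every round except the last therefore halves a close interval, and that interval never appears again. There are $O(n^2)$ unknowns and $O(\log(W/\delta))=O(n\log(B/\beta))$ possible lengths. For each unknown and each length, at most $10m/\rho+1$ intervals of the dyadic subdivision are close. Multiplying these numbers gives the bound. □

The remaining estimates involve the size of the data through

$$\Lambda'=\Lambda+\log\Big(2+\frac{\|X^0MX^0\|_F+(x^0)^Ts^0}{\varepsilon}\Big).$$

**Lemma 6** *At every iteration, $\log(B/\beta)=O(\Lambda')$.*

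**Proof** We have $(x_i-x_i^0)(s_i-s_i^0)\le x_is_i+x_i^0s_i^0$, and the gap does not increase. Hence (2) gives

$$x^Ts^0+s^Tx^0\le2(1+4\kappa)(x^0)^Ts^0.$$

Since $(x^0,s^0)\in N_\infty^-(\beta)$, it follows that $x_i\le Rx_i^0$. As $\tau>\varepsilon/(3n)$, we obtain $\|A\|_F\le3nR^2\|X^0MX^0\|_F/\varepsilon$. □

**Theorem 1** *Let $M$ be a $P_*(\kappa)$-matrix and $(x^0,s^0)\in N_\infty^-(\beta)$. Suppose $\kappa$ and an elimination scheme of depth at most $d$ are given, and put*

$$N=6+\log_2(G^{12d}/\beta)=O((d+1)\Lambda).$$

*With Corrector I, the following hold.*

(i) *All iterates lie in $N_\infty^-(\beta)\subset\Omega^+$, and the algorithm stops within $K$ iterations.*

(ii) *Each iteration solves at most $N^d$ subproblems for each leaf, and performs $O(n^4JN^d)$ other operations.*

(iii) *Each subproblem for a leaf $S$ is an LCP with $|S|J$ variables whose handicap is at most that of $M_S$.*

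**Proof** The first call is valid, because $\|z(e)\|\le\sqrt n+3n\le G$. Lemmas 4 and 2 give (i), and Lemma 3 gives (iii).

Consider a call to Bisect nested inside $j\le d-1$ other such calls. It has $a=G^{4+6j}$ and $\theta=\beta G^{-6-6j}$. It therefore calls Split at most

$$2+\lceil\log_2(8G^{12+12j}/\beta)\rceil\le N$$

times. Thus each leaf is visited at most $N^d$ times.

There are at most $n$ distinguished indices, and each is visited at most $N^{d-1}$ times. Apart from the calls it triggers to Leaf and Bisect, such a visit costs $O(n^3+N(n^2+J))$ operations. This proves (ii). □

**Theorem 2** *Let $M$ be a $\rho$-stable $P_*(\kappa)$-matrix and $(x^0,s^0)\in N_\infty^-(\beta)$. Suppose $\kappa$ and a tree decomposition of its graph of width $w$ are given. With Corrector II, all iterates lie in $N_\infty^-(\beta)$, and the algorithm stops within $K$ iterations and*

$$\beta^{-1}(n\Lambda'/\rho)^{O(w+1)}$$

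*operations in total. The value of $\rho$ need not be known.*

**Proof** By Lemmas 5 and 6, the corrector uses at most $T=O(n^4\Lambda'/\rho)$ rounds. Each partition then has at most $T+1$ intervals.

Each equation of (5) is a sum of monotone functions of single unknowns. Its consistency can therefore be tested from the endpoints of the selected intervals.

Replace each bag $U$ by the unknowns $\xi_j$ and $v_{jU}$ for $j\in U$, together with the unknowns $v_{jU'}$ of its children. This is a tree decomposition of the system (5), with at most $4w+4$ unknowns per bag.

Work from the bottom up. At each bag, record the interval choices that satisfy its equations and extend to both subtrees. Tracing back from the root gives a consistent selection in $\operatorname{poly}(n)\,J\,(T+1)^{4w+4}$ operations.

Lemma 2 gives the invariant and the iteration count. Since $K=O(\Lambda')$ and $J=O(\Lambda/\beta)$, the total bound follows. □

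For general leaves we use [6, Theorem 1.2]. A solvable rational LCP of order $k$, input length $L_0$ and handicap at most $\kappa_0$ can be solved exactly with $O(k^{9/8}\sqrt{1+\kappa_0}\,(L_0+\log(2+\kappa_0)))$ linear systems and $O(\log(2+\kappa_0))$ linear programs.

**Corollary 1** *In Theorem 1, fix a rational $\beta$. Let the input, including $\kappa$ and $\varepsilon$, be rational of length $L$. If all leaf matrices have handicap at most $\kappa_0\le\kappa$, then*

$$\sqrt{1+\kappa_0}\;N^d\operatorname{poly}(L)$$

*linear systems, linear programs and other operations suffice.*

**Proof** It remains to bound the input length of the leaf problems. Take $\nu$ to be a power of two. Round $\xi^\circ$ and the outputs of Leaf and Bisect to dyadic numbers.

By Lemma 6 and the values of $a,\eta$ in Theorem 1, $O((d+1)\Lambda')$ bits suffice for these numbers and for all trial values. Every right-hand side has the form $b_S+A_{S\bar S}\xi_{\bar S}$, with entries of this length in $\xi_{\bar S}$.

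Each component of $x$ is the corresponding component of $x^0$ times at most $K$ such numbers. Hence $A$, $b$ and the LCPs of Lemma 3 have length $\operatorname{poly}(L)$. □

**Corollary 2** *Fix $\beta$. Let $M$ be a $P_*(\kappa)$-matrix and $(x^0,s^0)\in N_\infty^-(\beta)$, with $\kappa$ and the relevant structure given. The following numbers of operations suffice.*

(i) *$n^{O(k\log(k\Lambda))}K$, if $k\ge1$ and either $M_{ij}=0$ for $j>i+k$ or the graph of $M$ has treewidth at most $k$. For fixed $k$ and fixed $\alpha>0$, the count is also at most $n^{O(\log\log4n)}(1+\kappa)^\alpha K$.*

(ii) *$\exp(O(\sqrt n\log(n\Lambda)))K$, if the graph of $M$ is planar.*

(iii) *$n^4\,O((d+1)\Lambda)^{d+1}K$, if deleting $d$ indices leaves a triangular matrix, up to a symmetric permutation.*

**Proof** Use singleton leaves. By Theorem 1 and Lemma 3, the total cost is $O(n^4\Lambda N^dK)$. This gives (iii).

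In the first case of (i), delete $k$ consecutive middle indices. What remains is block triangular, with blocks of at most half the size. In the second case, deleting a suitable bag leaves components of at most half the size [16]. Either way, $d\le(k+1)\log_2n$, which gives the first bound. The second follows from

$$\Lambda^{d+1}\le\big((d+1)/\alpha\big)^{d+1}\exp(\alpha\Lambda).$$

For (ii), a planar graph has a set of $O(\sqrt n)$ vertices whose removal leaves components of size at most $2n/3$ [17]. Applying this recursively gives $d=O(\sqrt n)$. □

## 4. Computational examples

We report no numerical experiments. The two test matrices in [1] are positive semidefinite, so they do not exhibit the dependence on $\kappa$. We instead compare the bounds on a family whose handicap cannot be removed by scaling.

Let $\ell\ge3$ be odd, and define $C\in R^{\ell\times\ell}$ by $(Cu)_i=u_i+4u_{i+1}$, with indices modulo $\ell$. Form $M$ from $h$ diagonal copies of $C$. Link the first indices of consecutive copies by $+1$ above the diagonal and $-1$ below it. Thus $n=h\ell$. Take $q=e-Me$, $x^0=s^0=e$, $\beta=1/2$ and a fixed $\varepsilon$.

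The only directed cycles of $M$ are the loops, the odd cycles of the copies, and the linking two-cycles. Each contributes a positive factor to the expansion of a principal minor. Hence $M$ is a $P$-matrix and is $1$-stable. It has finite handicap [4], and we may take $\Lambda=\operatorname{poly}(n)$ by [8].

Its treewidth is two. Deleting the linking indices by repeated halving gives a scheme of depth at most $1+\log_2h$ with singleton leaves.

Now let $D$ be any positive diagonal matrix. Relabel one copy cyclically so that $D_1$ is its largest weight. Put $u_i=(-1/2)^{i-1}$ on that copy and $u_i=0$ elsewhere. Then

$$u_i(Mu)_i=-u_i^2\quad(i<\ell),\qquad 0<u_\ell(Mu)_\ell\le5\cdot2^{1-\ell}.$$

By (2), the handicap $\kappa_D$ of $DM$ satisfies $1+4\kappa_D\ge2^{\ell-1}/5$. Table 1 follows. It compares guarantees, not observed running times.

| Bound | $h=1$ | $h=\ell$ |
|---|---|---|
| [1], [4], [5], [6], [8], under any row scaling | $2^{\Omega(n)}$ | $2^{\Omega(\sqrt n)}$ |
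| Theorem 1 | $\operatorname{poly}(n)$ | $n^{O(\log n)}$ |
| Theorem 2 | $\operatorname{poly}(n)$ | $\operatorname{poly}(n)$ |

Table 1 Size of the complexity bounds on the linked-cycle family

## References

[1] GONG Xiaoyu, ZHANG Mingwang. *A high-order Dikin-type algorithm for $P_*(\kappa)$-LCPs in a wide neighborhood of the central path* [J]. J. Math. Res. Exposition, 2009, **29**(1): 76–84.

[2] HUNG P F, YE Y. *An asymptotical $O(\sqrt nL)$-iteration path-following linear programming algorithm that uses wide neighborhoods* [J]. SIAM J. Optim., 1996, **6**: 570–586.

[3] JANSEN B, ROOS C, TERLAKY T, YE Y. *Improved complexity using higher-order correctors for primal-dual Dikin affine scaling* [J]. Math. Program., 1997, **76**: 117–130.

[4] KOJIMA M, MEGIDDO N, NOMA T, YOSHISE A. *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems* [M]. Springer, 1991.

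[5] LIU X, POTRA F A. *Corrector-predictor methods for sufficient linear complementarity problems in a wide neighborhood of the central path* [J]. SIAM J. Optim., 2006, **17**: 871–890.

[6] MA H, VÉGH L A, VLADU A. *Newton steps are faster for linear complementarity problems*. arXiv:2611.07815, 2026.

[7] DE KLERK E, E.-NAGY M. *On the complexity of computing the handicap of a sufficient matrix* [J]. Math. Program., 2011, **129**: 383–402.

[8] E.-NAGY M, VÉGH L A. *Handicap reduction for linear complementarity problems*. arXiv:2605.10701, 2026.

[9] GÄRTNER B, SPRECHER M. *A polynomial-time algorithm for the tridiagonal and Hessenberg P-matrix linear complementarity problem* [J]. Oper. Res. Lett., 2012, **40**: 484–486.

[10] FEARNLEY J, GORDON S, MEHTA R, SAVANI R. *Unique end of potential line* [J]. J. Comput. System Sci., 2020, **114**: 1–35.

[11] AUGER D, COUCHENEY P, STROZECKI Y. *Finding optimal strategies of almost acyclic simple stochastic games* [C]. TAMC, 2014.

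[12] CHATTERJEE K, MEGGENDORFER T, SAONA R, SVOBODA J. *Faster algorithm for turn-based stochastic games with bounded treewidth* [C]. SODA, 2023.

[13] EGGAN L C. *Transition graphs and the star-height of regular events* [J]. Michigan Math. J., 1963, **10**: 385–397.

[14] BIENSTOCK D, MUÑOZ G. *LP formulations for polynomial optimization problems* [J]. SIAM J. Optim., 2018, **28**: 1121–1150.

[15] JIANG S, KYNG R, ZÖCKLEIN G. *Solving linear programs in truly matrix multiplication time*. arXiv:2612.24403, 2026.

[16] KLOKS T. *Treewidth: Computations and Approximations* [M]. Springer, 1994.

[17] LIPTON R J, TARJAN R E. *A separator theorem for planar graphs* [J]. SIAM J. Appl. Math., 1979, **36**: 177–189.
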